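# Short proofs of approximation and consistency for discrete maximum penalized-likelihood density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short proofs are given of the two principal theorems of Scott, Tapia and Thompson (1980) on the step-function maximum penalized-likelihood density estimator, taken on a finite interval with a first-difference penalty of fixed weight. For a fixed sample, the estimator converges uniformly to its infinite-dimensional counterpart as the mesh width $h$ tends to zero. For a random sample of size $N$ from a density on the interval, it is strongly consistent at interior continuity points when $h\to0$ and $Nh^4\to\infty$. Both proofs test the maximizer against an explicit competitor. Spline structure, uniform convexity and Lagrange multipliers are not used.

## 1. Introduction

Suppose that a probability density on a finite interval $(a,b)$ is to be estimated from observations $X_1,\dots,X_N\in(a,b)$.

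Maximizing the likelihood over step functions on a given mesh produces the histogram. Good and Gaskins [5] obtained smoother estimates by subtracting a roughness penalty from the log likelihood, and de Montricher, Tapia and Thompson [2] studied the following version of their proposal. Let $H_0^1(a,b)$ be the Hilbert space of absolutely continuous functions on the line that vanish outside $(a,b)$ and have $\|g\|^2=\int g'^2<\infty$. Let $D$ be the set of probability densities in this space. For a fixed $\alpha>0$, the *maximum penalized-likelihood estimator* (MPLE) is the maximizer $f^*$ over $D$ of

$$L(g)=\sum_{i=1}^N\log g(X_i)-\alpha\|g\|^2, \tag{1.1}$$

where $\log0=-\infty$. It is shown in [2] to be a quadratic spline.

In 1980 Scott, Tapia and Thompson [9] discretized this problem and proved two theorems about the resulting estimator. Their Theorem 3.1 says that it approaches $f^*$ as the mesh is refined. The proof counts the knots of $f^*$, constructs two auxiliary families of densities, shows that their penalties behave correctly in the limit, and invokes uniform convexity. Their Theorem 4.1 says that the estimator is strongly consistent. The proof solves for a Lagrange multiplier, estimates the terms of the optimality equations, and ends with a fourth-moment argument of Silverman for the histogram. These are the simplest earlier proofs known to us. The later consistency results of Klonias [7], Silverman [10] and Simonoff [11] concern penalties on the square root or the logarithm of the density.

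We prove both theorems in full, using only the fact that a maximizer scores at least as well as any competitor. For approximation the competitor is a member of $D$ sampled on the mesh. One-sided bounds on the penalty then suffice, and nothing need be known about the form of $f^*$. For consistency the competitor is the histogram, and a single inequality shows that the estimator is close to it.

The devices are familiar, and our contribution is their use here. Passing between step functions and polygons, and reducing consistency to that of the histogram, are ideas of [9]. Section 3 follows the standard compactness pattern of $\Gamma$-convergence, or epi-convergence; see Braides [1] and, for density estimation, Dong and Wets [3] and Royset and Wets [8]. Turning a likelihood comparison into a Hellinger bound, as in Section 4, is the "basic inequality" method described by van de Geer [12]. In a related spirit, Eggermont and LaRiccia [4] compare Good's estimator pointwise with a kernel estimator.

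We record the three textbook facts to be used. The first is the Cauchy–Schwarz inequality in the form

$$|g(y)-g(x)|^2\le (y-x)\int_x^y g'^2,\qquad x<y. \tag{1.2}$$

The second follows from (1.2), the Arzelà–Ascoli theorem and the weak compactness of balls in a Hilbert space. The third is Hoeffding's inequality [6].

**Fact 1.1.** *If $J$ is a finite interval, every bounded sequence in $H_0^1(J)$ has a subsequence $u_n$ that converges uniformly and weakly to some $u\in H_0^1(J)$, and $\|u\|\le\liminf\|u_n\|$.*

**Fact 1.2.** *If $B$ is binomial with $N$ trials, then $P\{|B-EB|\ge Nt\}\le2e^{-2Nt^2}$ for $t>0$.*

## 2. The discrete estimators

For an integer $m\ge2$ put $h=(b-a)/m$, $t_k=a+kh$ and $I_k=[t_k,t_{k+1})$. Let $S_h$ be the set of probability densities $s$ that have a constant height $s_k$ on each $I_k$, with $s_k=0$ unless $0\le k\le m-1$. Define

$$R_h(s)=\frac1h\sum_{k=0}^m(s_k-s_{k-1})^2,\qquad L_h(s)=\sum_{i=1}^N\log s(X_i)-\alpha R_h(s). \tag{2.1}$$

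The *discrete maximum penalized-likelihood estimator* (DMPLE) is the maximizer $s_h^*$ of $L_h$ over $S_h$. Its piecewise linear variant $p_h^*$ maximizes $L$ over those members of $D$ that are linear on each $I_k$. These are problems (2.6) and (2.7) of [9].

Both maximizers exist, because the exponential of each criterion is continuous on a compact simplex and is not identically zero. Moreover, (1.1) and the two discrete problems each have at most one solution, because the log likelihood is concave and the penalty is strictly convex.

For $s\in S_h$, let $\bar s$ be the polygon through the points $(t_k,s_k)$, $k\in\mathbb Z$. It is nonnegative, vanishes outside $(a-h,b)$, and satisfies

$$\int\bar s=h\sum_k s_k=1,\qquad \|\bar s\|^2=R_h(s). \tag{2.2}$$

Applying (1.2) to $\bar s$, first on $[t_k,b]$ and then within $I_k$, gives

$$\sup s^2\le(b-a)R_h(s),\qquad \sup|\bar s-s|^2\le hR_h(s). \tag{2.3}$$

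## 3. Approximation of the MPLE

In this section the sample is held fixed and the mesh is refined. As in [9], any observations outside $(a,b)$ are discarded beforehand. The existence of $f^*$ need not be assumed, since the proof supplies it.

**Theorem 3.1.** *Fix a finite interval $(a,b)$, points $X_1,\dots,X_N\in(a,b)$ and $\alpha>0$. Then $L$ has a unique maximizer $f^*$ over $D$, and $\sup|s_h^*-f^*|\to0$ as $h\to0$.*

**Proof.** Take any $g\in D$ with $L(g)>-\infty$; a parabolic density is one example. The Riemann sums $c_h=h\sum_k g(t_k)$ tend to $1$. So for small $h$ the heights $g(t_k)/c_h$ define a density $g_h\in S_h$, and $g_h\to g$ uniformly. Summing (1.2) over the mesh intervals gives $R_h(g_h)\le\|g\|^2/c_h^2$. Hence $\liminf L_h(g_h)\ge L(g)$. Since $L_h(s_h^*)\ge L_h(g_h)$ and $g$ is arbitrary,

$$\liminf_{h\to0}L_h(s_h^*)\ge\sup_D L>-\infty. \tag{3.1}$$

Write $R=R_h(s_h^*)$. By (2.3),

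$$L_h(s_h^*)\le \tfrac N2\log\big((b-a)R\big)-\alpha R. \tag{3.2}$$

The right side tends to $-\infty$ as $R\to\infty$, so $R$ stays bounded as $h\to0$.

By (2.2), the polygons $\bar s_h^*$ are therefore bounded in $H_0^1(2a-b,\,b)$. By Fact 1.1, every sequence $h\to0$ has a subsequence along which they converge uniformly to some $u$ in that space, with $\|u\|^2\le\liminf R_h(s_h^*)$. The limit $u$ is a density, and it vanishes to the left of $a$ because $\bar s_h^*$ vanishes to the left of $a-h$. Thus $u\in D$. By (2.3), $s_h^*\to u$ uniformly as well. Along the subsequence we then have

$$L(u)\ge\limsup L_h(s_h^*)\ge\sup_D L .$$

So $u$ is the unique maximizer $f^*$. As every sequence $h\to0$ has a subsequence along which $s_h^*\to f^*$ uniformly, the theorem follows. ∎

The same argument yields Corollary 3.1 of [9].

**Corollary 3.1.** *In the setting of Theorem 3.1, $\|p_h^*-f^*\|\to0$ as $h\to0$.*

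**Proof.** Take $g=f^*$ above. Since $g(a)=0$, the polygon $\bar g_h$ lies in $D$ and competes with $p_h^*$. It tends to $f^*$ uniformly and has norm at most $\|f^*\|/c_h$, so $L(p_h^*)\to L(f^*)$. As in (3.2), the norms $\|p_h^*\|$ are bounded. Every subsequential limit given by Fact 1.1 maximizes $L$ over $D$, so $p_h^*\to f^*$ uniformly and weakly. The log likelihoods then converge to a finite limit, which forces $\|p_h^*\|\to\|f^*\|$. In a Hilbert space, weak convergence together with convergence of the norms implies strong convergence. ∎

## 4. Strong consistency of the DMPLE

Now let the sample grow, with a nonrandom mesh width $h=h_N$. Theorem 4.1 of [9] is the case of the next result in which $f$ is continuous and $h$ is of exact order $N^{-q}$, $0<q<\frac14$.

**Theorem 4.1.** *Let $X_1,X_2,\dots$ be independent with a common density $f$ that vanishes outside the finite interval $(a,b)$. Fix $\alpha>0$, and suppose that $h\to0$ and $Nh^4\to\infty$. Then, with probability one, $s_h^*(x)\to f(x)$ at every $x\in(a,b)$ where $f$ is continuous.*

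Let $\nu_k$ count the observations in $I_k$, and let $y\in S_h$ be the histogram, with heights $y_k=\nu_k/(Nh)$. The theorem rests on a deterministic bound.

**Lemma 4.1.** *For every sample in $(a,b)$ and every mesh,*

$$\sup\Big(\sqrt{s_h^*}-\sqrt y\Big)^2\le\frac{\alpha R_h(y)}{Nh}\le\frac{2\alpha}{Nh^4}. \tag{4.1}$$

**Proof.** Write $s=s_h^*$. We have $L_h(s)\ge L_h(y)>-\infty$, so $s_k>0$ whenever $y_k>0$. Then

$$\sum_k\big(\sqrt{s_k}-\sqrt{y_k}\big)^2=2\sum_{y_k>0}y_k\Big(1-\sqrt{s_k/y_k}\Big)\le\sum_{y_k>0}y_k\log\frac{y_k}{s_k}\le\frac{\alpha\,[R_h(y)-R_h(s)]}{Nh}.$$

The equality uses $\sum s_k=\sum y_k$. The first inequality is $1-t\le-\log t$, and the second is $L_h(s)\ge L_h(y)$ divided by $Nh$. Dropping $R_h(s)\ge0$ gives the first bound in (4.1). For the second, the heights are nonnegative, so

$$R_h(y)\le\frac2h\sum_k y_k^2\le\frac2h\Big(\sum_k y_k\Big)^2=\frac2{h^3}.\qquad∎$$

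**Proof of Theorem 4.1.** By (4.1) it suffices to prove the assertion for the histogram. Each $\nu_k$ is binomial, so Fact 1.2 gives, for every $\varepsilon>0$,

$$P\Big\{\max_k|y_k-Ey_k|\ge\varepsilon\Big\}\le2m\,e^{-2\varepsilon^2Nh^2}. \tag{4.2}$$

For large $N$ we have $m\le N$ and $Nh^2\ge\sqrt N$, so these bounds are summable. By the Borel–Cantelli lemma, $\sup|y-Ey|\to0$ almost surely. Finally, $Ey(x)$ is the average of $f$ over the mesh interval containing $x$, and this tends to $f(x)$ wherever $f$ is continuous. ∎

**Remark 4.1.** Suppose that the penalty is replaced by $h^{1-2r}\sum_k(\Delta^rs_k)^2$, where $\Delta^r$ is the difference of order $r\ge1$. Since $\Delta$ has norm at most $2$ on $\ell^2$, the penalty of the histogram is at most $4^rh^{-2r-1}$. The last bound in (4.1) becomes $4^r\alpha/(Nh^{2r+2})$. The conclusion of Theorem 4.1 therefore holds when $h\to0$ and $Nh^{2r+2}\to\infty$. This covers the range $0<q<1/(2r+2)$ mentioned without proof in [9].

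**Remark 4.2.** If $f$ is bounded, the condition $Nh^4\to\infty$ in Theorem 4.1 can be weakened to $Nh^3\to\infty$, which allows $0<q<\frac13$. Indeed, $Nh^2\ge N^{1/3}$ for large $N$, so (4.2) is still summable and $\max_k y_k$ is almost surely bounded in $N$. Since $R_h(y)\le2h^{-2}\max_k y_k$, the middle term of (4.1) is almost surely $O(1/(Nh^3))$.
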